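# LEARNING WITHOUT GRADIENTS ON THE CURVED SURFACE: A RIEMANNIAN MARKUS–YAMABE THEOREM FOR ITERATIVE LEARNING CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Iterative learning control (ILC) is usually designed with an inexact model and certified by an eigenvalue test. The existing guarantees for Riemannian adaptive moment ILC (R-ILC) instead require unbiased gradients and do not give exact tracking. This paper shows that the eigenvalue test certifies global learning on curved surfaces. Consider a complete surface, diffeomorphic to the plane, whose curvature is nonnegative outside a compact set. We prove that if a smooth vector field on it has a zero, and the eigenvalues of its covariant derivative have negative real parts everywhere, then the zero attracts every trajectory. This extends the planar Markus–Yamabe theorem to curved surfaces. The statement fails on a complete plane whose curvature is uniformly as small as desired. For causal plants with command nodes on surfaces of the first kind and locally bounded corrections, R-ILC with restarts converges almost surely to the exact tracking command, provided that command exists and the test holds.

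## 1 INTRODUCTION

Drawing and polishing ask a robot to reproduce a path on a curved workpiece. ILC corrects the command after each execution and needs only a rough model of the plant. For a linear plant, convergence is decided by the eigenvalues of the trial-to-trial update (Bristow et al., 2006). The correction need not be a gradient, and the error need not decrease monotonically.

R-ILC (Anonymous, 2026) keeps commands feasible by learning on a product of manifolds. Its analysis assumes unbiased gradients of the true tracking loss. It yields vanishing gradients and, under further conditions, avoidance of a countable set of strict saddles. An inexact learning gain generally destroys the gradient structure, and stationarity does not imply tracking. Contraction theory (Simpson-Porco & Bullo, 2014) and aiming conditions (Jiang & Xiao, 2026) cover non-gradient updates, but they assume that a distance decreases. The eigenvalue test makes no such assumption.

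Whether pointwise eigenvalues determine global convergence is the problem of Markus & Yamabe (1960). In the Euclidean plane, Olech (1963) reduced it to injectivity, and Feßler (1995), Gutierrez (1995), and Glutsyuk (1995) answered it affirmatively. In dimension three it is false (Cima et al., 1997). Later extensions relax the spectral hypothesis and keep the flat metric (Pires & Rabanal, 2011; Sabatini, 2021). The injectivity approach treats a vector field as a map from the plane to itself. On a curved surface no such map is available, because parallel transport depends on the path. We know of no earlier version of the theorem for curved surfaces.

The question we address is:

*On which curved surfaces does the pointwise eigenvalue test guarantee global learning?*

Our contributions are:

1. We prove the Markus–Yamabe theorem for smooth fields on complete planes whose curvature is nonnegative outside a compact set. The curvature inside that set is arbitrary (Theorems 1 and 2).
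2. We construct, for every $\varepsilon>0$, a counterexample on a complete plane with $|K|\le\varepsilon$. Thus completeness and small curvature do not suffice (Theorem 3).
3. On products of the surfaces in item 1, we prove global almost-sure convergence of R-ILC with nodewise restarts. The corrections must be locally bounded, with a causal mean that has a zero and passes the test (Theorem 4).

## 2 PRELIMINARIES AND SETUP

### 2.1 Riemannian Geometry

All metrics and vector fields are smooth, and surfaces are connected and have no boundary. We write $K$ for the Gaussian curvature and $\nabla$ for the Levi-Civita connection. On an oriented surface, $J$ is rotation by $\pi/2$.

A surface is **admissible** if it is complete, is diffeomorphic to $\mathbb R^2$, and has $K\ge0$ outside a compact set. Examples are the graphs of smooth functions on $\mathbb R^2$ that agree with a convex function outside a bounded region.

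A vector field $Y$ is **positive stable** if, at every point, both eigenvalues of $\nabla Y:v\mapsto\nabla_vY$ have positive real part. Equivalently,
$$\operatorname{div}Y>0,\qquad\det\nabla Y>0.$$
No uniform margin and no bound on $\nabla Y$ are required.

### 2.2 Problem Setup

A command is a point $\mathbf u=(u^1,\dots,u^n)$ of $\mathcal M=\prod_{i=1}^n\mathcal M_i$, with nodes ordered in time. As in R-ILC, every point of $\mathcal M$ is nominally feasible. Trial $k$ executes $\mathbf u_k$ and produces a correction $g_k\in T_{\mathbf u_k}\mathcal M$.

The main example is $g_k^i=-\Gamma_i(u_k^i)e_k(i)$. Here $e_k(i)$ is the tracking error measured after the $i$th input, and the learning gain $\Gamma_i(x)$ maps errors linearly into $T_x\mathcal M_i$. By causality, the mean of $g_k^i$ depends only on $u_k^1,\dots,u_k^i$. Whatever the gain, this mean vanishes at any command with zero expected tracking error.

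## 3 ALGORITHM AND ANALYSIS

### 3.1 R-ILC with Restarts

We use the R-ILC update, which has transported momentum and one adaptive scalar per factor (Bécigneul & Ganea, 2019). Since the factors are unbounded, we add expanding truncations (Chen, 2002), separately for each node.

**Algorithm 1.** Choose $\mathbf u_1\in\mathcal M$ and $\epsilon>0$. Set $\tau_0=0$, $v_0=0$, and radii $R_i=1$. After trial $k$, do the following for each node $i$.

1. Set $m_k^i=\beta_k\tau_{k-1}^i+(1-\beta_k)g_k^i$ and $v_k^i=\theta_kv_{k-1}^i+(1-\theta_k)\|g_k^i\|^2$.
2. Form $\hat u=\operatorname{Exp}_{u_k^i}\big(-\eta_km_k^i/\sqrt{v_k^i+\epsilon}\big)$.
3. If $d(\hat u,u_1^i)\le R_i$, set $u_{k+1}^i=\hat u$ and let $\tau_k^i$ be the parallel transport of $m_k^i$ along the step.
4. Otherwise restart the node: set $u_{k+1}^i=u_1^i$, $\tau_k^i=0$, $v_k^i=0$, and increase $R_i$ by one.

### 3.2 Main Results

**GLOBAL STABILITY ON CURVED SURFACES**

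The first result excludes a second zero, including one approached at infinity.

**Theorem 1.** *Let $S$ be admissible and let $Y$ be a vector field on $S$ with $Y(p)=0$. Suppose that $\det\nabla Y>0$ everywhere, and that $\nabla Y$ has no negative real eigenvalue outside a compact set. Then $\inf_{S\setminus U}\|Y\|>0$ for every neighborhood $U$ of $p$.*

In the Euclidean plane one can apply this to $Y-Y(p)$ for every $p$. This recovers, for smooth maps, the injectivity theorem of Feßler and Gutierrez.

*Proof sketch.* Following Feßler's strategy, we seek a properly embedded line $\gamma$ along which $\nabla_{\dot\gamma}Y$ turns by more than $3\pi$. Gauss–Bonnet and the spectral condition forbid such a line. In place of the missing planar map, we use a one-parameter family of foliations. Along their leaves, $Y$ traces a straight line in a parallel frame, except where $Y$ is small. Nonseparated leaves, which are also central to Gutierrez's proof, give lines that turn by $3\pi$ in the limit. If none turns by more, a countability argument matches two foliations, and joining one half-line from each gives a strict excess (Appendix A).

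**Theorem 2.** *Let $S$ be admissible, or let $S$ be any complete surface with $K\ge0$. If $Y$ is positive stable and $Y(p)=0$, then $p$ is globally asymptotically stable for $\dot x=-Y(x)$. In particular, every solution exists for all $t\ge0$ and converges to $p$.*

*Proof sketch.* We use Olech's flux argument. The flux between neighboring trajectories decreases, and Theorem 1 converts small flux into small distance. The basin of $p$ therefore has no boundary (Appendix B).

**Theorem 3.** *For every $\varepsilon>0$ there are a complete metric on $\mathbb R^2$ with $|K|\le\varepsilon$ and a positive stable field $Y$ with a unique zero $p$, such that some solution of $\dot x=-Y(x)$ does not converge to $p$.*

*Proof sketch.* We start from a positive stable Euclidean field and delete a region that its trajectories cross. Near that region, the speed decreases along an infinite staircase. We stretch the metric until the region is infinitely far away. The stretching keeps the determinant positive on the steps, and the plateaus leave room to readjust it (Appendix C).

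**ALMOST-SURE CONVERGENCE OF R-ILC**

Let $\mathcal F_k$ contain the information available before $g_k$ is sampled.

**Assumption 1 (Causal corrections).** There are a vector field $Y=(Y^1,\dots,Y^n)$ on $\mathcal M$ and continuous functions $B_i$, where $Y^i$ and $B_i$ depend only on $u^1,\dots,u^i$, such that almost surely
$$\mathbb E[g_k\mid\mathcal F_k]=Y(\mathbf u_k),\qquad\|g_k^i\|\le B_i(u_k^1,\dots,u_k^i).$$

**Assumption 2 (Eigenvalue test).** Each $\mathcal M_i$ is an admissible surface. There is a command $\mathbf u_*$ with $Y(\mathbf u_*)=0$ such that each field $x\mapsto Y^i(u_*^1,\dots,u_*^{i-1},x)$ is positive stable.

**Theorem 4.** *Suppose Assumptions 1–2 hold. Let the schedules be deterministic, with $\eta_k>0$ nonincreasing, $0\le\beta_k\le\beta<1$, $0\le\theta_k<1$, and*
$$\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad\sum_k\eta_k(1-\theta_k)<\infty.$$
*Then, for every initial command, almost surely Algorithm 1 restarts finitely often and $\mathbf u_k\to\mathbf u_*$.*

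These are the schedules of Anonymous (2026, Theorem 1). The coupling from earlier to later nodes may be arbitrarily strong. In the example of Section 2.2, if $\mathbf u_*$ has zero expected tracking error, then the algorithm learns exactly that command.

*Proof sketch.* We induct over nodes. Once the earlier nodes converge, Theorem 2 supplies a proper Lyapunov function for the next one. Positive scalar rescaling preserves its decrease. A small correction to the function absorbs the momentum (Appendix D).

## 4 EXAMPLES

**A non-gradient correction.** Take a complete plane of revolution $ds^2+f(s)^2d\phi^2$ with $f'>0$ everywhere and $f''\le0$ for large $s$. A paraboloid is one example. Let $Z=f\partial_s$ and $Y=Z+\kappa f^2JZ$ with $\kappa>0$. In the polar frame,
$$\nabla Y=f'\begin{pmatrix}1&-\kappa f^2\\3\kappa f^2&1\end{pmatrix}.$$
This field is positive stable and is not a gradient. The symmetric part of $\nabla Y$ is indefinite wherever $\kappa f^2>1$.

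**Dimension matters.** The system of Cima et al. (1997),
$$\dot x=-x+z(x+yz)^2,\qquad\dot y=-y-(x+yz)^2,\qquad\dot z=-z,$$
has all Jacobian eigenvalues equal to $-1$. It also has the solution $(18e^t,-12e^{2t},e^{-t})$. The test therefore does not certify the mean dynamics of an unconstrained Cartesian node.

**Scalar scaling matters.** The matrix $A=\begin{pmatrix}-1&2\\-2&3\end{pmatrix}$ has both eigenvalues equal to $1$, whereas $\operatorname{diag}(4,1)A$ has negative trace. Coordinatewise scaling can thus destabilize a field that passes the test.

## 5 CONCLUSION

On complete planes with nonnegative curvature outside a compact set, the pointwise eigenvalue test makes any zero globally attracting. This gives R-ILC with restarts a global convergence guarantee without gradients.

The results concern two-dimensional nodes, so they do not cover redundant joint-space factors. They also do not cover closed surfaces, on which no field has positive divergence everywhere. We leave open the hyperbolic plane and general planes of finite total curvature.

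## A PROOF OF THEOREM 1

Curves are piecewise smooth and regular, with finitely many corners. At a corner, tangent angles jump by a value in $(-\pi,\pi)$. The symbol $\Delta$ before a function or an angle denotes its total change along a curve. The *turning* of a curve is the change of its tangent angle in a parallel frame.

### A.1 Turning of a line

The following argument is a variant of that of Cohn-Vossen (1935).

**Lemma 1. Turning bound.** *Let $\gamma:\mathbb R\to S$ be properly embedded in a complete oriented plane. If $K\ge0$ on a neighborhood of the closed region to its left, then*
$$\liminf_{s\to-\infty,\ t\to\infty}\operatorname{turn}(\gamma|_{[s,t]})\le\pi.$$

*Proof.* A sufficiently fine, locally finite inscribed geodesic polygon is properly embedded. Its turning between any two edges approximates that of $\gamma$ uniformly, because its edges are nearly tangent to $\gamma$ and the slivers between the two curves have arbitrarily small total $\int|K|$. We may therefore assume that $\gamma$ is such a polygon.

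Let $D$ be the closed left region, with intrinsic distance $d_D$. Fix $T>0$, $\delta\in(0,1)$, and $o\in S$. By completeness and properness, the function
$$d_D(x,y)+\delta\,d(o,x)+\delta\,d(o,y)$$
has a minimizer over the tails $x\in\gamma((-\infty,-T])$ and $y\in\gamma([T,\infty))$. Let $c$ be a shortest path in $D$ between these two points. Its interior misses both tails, since removing an end piece of length $l$ raises the penalty by at most $\delta l$.

Subdivide $c$ at the vertices of $\gamma$ that it meets, obtaining $x=z_0,\dots,z_m=y$. Since $c$ is simple and $D$ is a half-plane, these points occur in order along $\gamma$. Each piece of $c$ is a geodesic that either follows $\gamma$ or cuts off a disc from $D$. Let $\alpha_j^+$ and $\alpha_{j+1}^-$ be the angles of that disc at $z_j$ and $z_{j+1}$, taken to be zero when the piece follows $\gamma$. By Gauss–Bonnet, the turning of $\gamma$ strictly between these points is at most $\alpha_j^++\alpha_{j+1}^-$.

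If $D$ has angle $\vartheta_j$ at $z_j$, then $\gamma$ turns there by $\pi-\vartheta_j$. For $0<j<m$, local minimality of $c$ gives $\vartheta_j-\alpha_j^--\alpha_j^+\ge\pi$. Sliding $x$ or $y$ outward along its tail gives
$$\vartheta_0-\alpha_0^+\ge\arccos\delta,\qquad\vartheta_m-\alpha_m^-\ge\arccos\delta.$$
Summing, the turning from just before $x$ to just after $y$ is at most $2\pi-2\arccos\delta$. Let $T\to\infty$ and $\delta\to0$. ∎

### A.2 Polar coframe and compact core

Put $r=\|Y\|$ and $S'=\{r>0\}$. On $S'$ define
$$\rho=\log r,\qquad T=Y/r,\qquad\omega(v)=\langle\nabla_vT,JT\rangle.$$
Then
$$\nabla_vY=r\big(d\rho(v)\,T+\omega(v)\,JT\big).\tag{A.1}$$
Since $\det\nabla Y>0$, the pair $(d\rho,\omega)$ is a positively oriented coframe. In particular, $r$ has no critical point in $S'$. Let $\psi(v)=\arg(d\rho(v)+i\omega(v))$. Call a curve *radial* if $\omega$ vanishes along it.

Suppose that Theorem 1 fails. Choose a closed disc $\mathcal C_0\ni p$ outside which $K\ge0$ and $\nabla Y$ has no negative eigenvalue. Zeros of $Y$ are nondegenerate, so only finitely many lie in $\mathcal C_0$. For small $r_0>0$, the component $D_z$ of $\{r\le r_0\}$ at each such zero $z$ is a closed disc, foliated by level circles around $z$. We may also require $r>r_0$ on $\mathcal C_0\setminus\bigcup_zD_z$.

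By assumption, there is $q\notin D_p$ with $0<r(q)<r_0$. Join $\partial D_p$ to $q$ by a smooth embedded arc in $S'$ that otherwise avoids $D_p$. Choose a regular value $r_1\in(r(q),r_0)$ of $r$ along this arc, and stop at the first point $x_1$ of level $r_1$. Adjust the arc to be radial near its ends. Prepend a radial segment in $D_p$ that starts at a point $x_0$ of level $r_1$.

Call the resulting arc $\gamma_0$. Its interior has $r>r_1$. Choose $r_2\in(r_1,r_0)$ so that the part of $\gamma_0\setminus D_p$ with $r\le r_2$ is a final radial segment $\nu$. Let $L_j$ be the component of $\{r=r_1\}$ through $x_j$. Thus $L_0$ is a circle and $L_1\ne L_0$.

Along $\gamma_0$, the angle $\psi$ changes from $0$ to an odd multiple of $\pi$. Reversing the orientation of $S$ changes its sign. **Fix the orientation so that this multiple is positive.**

Define
$$\mathcal C=\mathcal C_0\cup\bigcup_zD_z\cup\overline{\gamma_0\setminus\nu},\qquad\mathcal C'=\mathcal C\setminus\bigcup_z\operatorname{int}D_z.$$
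The *core* $\mathcal C$ is compact and connected, and $r\ge r_2$ on the compact set $\mathcal C'$.

For a curve in $S'$, put $\Theta=\int\omega+\Delta\psi$. By (A.1), this is the rotation of $\nabla_{\dot\gamma}Y$ in a parallel frame. Outside $\mathcal C$, the angle from $v$ to $\nabla_vY$ is a continuous function with values in $(-\pi,\pi)$. Hence $\Theta<\operatorname{turn}+2\pi$ there.

A *test line* is a line that is properly embedded in $S$, lies in $S'\setminus\mathcal C$, and has $\mathcal C$ on its right. By Lemma 1, every test line satisfies
$$\liminf_{s\to-\infty,\ t\to\infty}\Theta(\gamma|_{[s,t]})\le3\pi.\tag{A.2}$$
We will contradict this bound.

### A.3 Foliations and cusps

Fix a nondegenerate compact interval $H\subset(r_1,r_2)$. For $\lambda\in(0,1)$, choose a smooth concave function $\varphi:[0,\infty)\to[0,1)$ with $\varphi(t)=t$ for $t\le\lambda$. For $h\in H$, set
$$\psi_h(r)=-\arcsin\varphi(h/r),\qquad E_h(r)=\int_0^{h/r}\frac{\varphi(t)/t-\varphi'(t)}{\sqrt{1-\varphi(t)^2}}\,dt.$$
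Then $\psi_h\in(-\pi/2,0)$, and concavity gives $E_h\ge0$. Moreover,
$$E_h(r_1)\ge\frac{\lambda}{\sqrt{1-\lambda^2}}\log\frac h{r_1}-\frac\pi2.$$
Take $\lambda$ so close to one that, for all $h\in H$,
$$E_h(r_1)>2\pi,\qquad\text{and}\qquad E_h(r)=0,\quad\psi_h(r)=-\arcsin(h/r)\quad\text{for }r\ge r_2.\tag{A.3}$$

Let $V_h$ be the unit vector field on $S'$ with $\psi(V_h)=\psi_h(r)$. Its oriented orbits are called *leaves*. Put
$$\chi=\psi-\psi_h,\qquad\omega_h=\omega-\tan\psi_h\,d\rho.$$
Differentiation gives $dE_h=d\psi_h+\tan\psi_h\,d\rho$. Hence, along any curve,
$$\Theta=\Delta\chi+\int\omega_h+\Delta E_h.\tag{A.4}$$

The form $\omega_h$ vanishes along leaves. A curve is *positive* if $\omega_h>0$ along it. Equivalently, $\chi\in(0,\pi)$ modulo $2\pi$, so the curve crosses leaves from right to left. Level curves oriented by $\omega>0$ are positive for every $h$.

Since $dr(V_h)>0$, a leaf $\ell$ meets each level at most once, and its range $r(\ell)$ is an open interval. For the same reason, each half-leaf eventually stays outside any given compact subset of $S'$. Forward half-leaves are therefore proper in $S$. A leaf with $\inf r>0$ is a properly embedded line in $S$, so it has a left and a right half-plane. A positive curve meets such a leaf at most once.

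**Lemma 2. Limits of leaves.** *Suppose a sequence of leaves contains points converging to $x\in a$ and points converging to $y\in\ell$, where $a\ne\ell$ are leaves. Then $r(a)\cap r(\ell)=\varnothing$. A subsequence approaches $a$ and $\ell$ from the same side.*

*Proof.* By continuous dependence, the sequence approximates every compact arc of $a$ and of $\ell$. At a common level, its unique points would converge to two different points. So the ranges are disjoint, and the approximating leaves eventually differ from $a$ and $\ell$.

Pass to a subsequence whose intersections with short level arcs through $x$ and $y$ are both strictly monotone. If the two sides were opposite, three disjoint leaf arcs would join the level arcs in opposite orders. Collapse each level arc to a point. This gives a plane graph with two vertices, three edges joining them, and the same cyclic order of edges at both vertices. In a plane embedding these two orders are opposite, a contradiction. ∎

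We call such a pair, with its approximating subsequence, a *right cusp* or a *left cusp*, according to the side. The leaf with the lower range is the *lower leaf*, and the other is the *upper leaf*. The upper leaf has $\inf r>0$, and the lower leaf lies in its half-plane on the side of the cusp.

A cusp is *marked* if its lower leaf meets $\mathcal C$. That leaf then meets $\mathcal C'$, so it reaches a level at least $r_2$. Consequently $r>r_2$ on the upper leaf.

**Lemma 3. Closed level curves.** *Let $O\subset S'$ be a closed level curve. The leaves meeting $O$ fill an open set, and each has $\inf r=0$. If they approach a leaf $\ell$ that misses $O$ from a given side, then $\ell$ is the upper leaf of a cusp on that side whose lower leaf meets $O$.*

*Proof.* Openness follows from transversality. Since $r$ has no local maximum, it is smaller inside $O$ than on $O$. Backward half-leaves from $O$ thus stay in the enclosed disc, which forces $\inf r=0$. For the last claim, take a limit of the intersection points with $O$ and apply Lemma 2. The resulting leaf is the lower one because it has $\inf r=0$. ∎

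### A.4 A transversal starting at a cusp

Fix $h\in H$, and let $\Lambda_j$ be the leaf through $x_j$. A transversal arc is allowed to be a single point.

We use standard facts about nonsingular foliations of a plane (Haefliger & Reeb, 1957). Every leaf is a properly embedded line, and a transversal meets it at most once. Two distinct leaves are *nonseparated* if one sequence of leaves converges to both. No transversal meets two nonseparated leaves.

We also use the decomposition of an interval in the leaf space (Barbot, 1998). Take two distinct leaves, together with all leaves separating them, in their order of separation. This set consists of finitely many consecutive blocks. Each block is the set of leaves meeting a compact transversal arc. The last leaf of a block and the first leaf of the next are nonseparated.

**Lemma 4. Existence.** *There is a positive arc that starts on the upper leaf of a marked right cusp and satisfies one of the following:*

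*(a) it ends on the upper leaf of a left cusp;*

*(b) it ends on $\Lambda_1$, and $L_1$ is noncompact.*

*Proof.* Lift $\gamma_0$ and the foliation to the universal cover of $S'$, which is a plane. Keep the same names for the lifts. The leaves $\Lambda_0$ and $\Lambda_1$ are distinct, since they contain different points of level $r_1$. Let $\sigma_1,\dots,\sigma_m$ be the transversals of the blocks from $\Lambda_0$ to $\Lambda_1$.

*Step 1: two lines with the same ends.* The first line comes forward along $\Lambda_0$ to $x_0$, follows $\gamma_0$, and leaves backward along $\Lambda_1$. It is embedded, because its tails have $r<r_1$. By our choice of orientation, its total $\Delta\chi$ is a positive odd multiple of $\pi$.

The second line comes forward along $\Lambda_0$, follows $\sigma_1,\dots,\sigma_m$, and leaves backward along $\Lambda_1$. To pass from $\sigma_j$ to $\sigma_{j+1}$, prolong both slightly into the region between their nonseparated end leaves, and join the prolongations by an arc of one approximating leaf. These regions and the blocks are pairwise disjoint, so the line is embedded.

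The two lines agree outside a compact set. Take a large disc containing that set, follow the common tails to their first exits, and close both lines by the same boundary arc. The two Jordan curves have the same orientation. By the turning tangent theorem, the two lines therefore have the same total $\Delta\chi$.

*Step 2: selecting a transversal.* On the successive leaf pieces of the second line, write $\chi=k_0\pi,\dots,k_m\pi$, with $k_0=0$. Step 1 gives $k_m\ge1$. On a transversal, $\chi$ stays between consecutive multiples of $\pi$, so $|k_j-k_{j-1}|\le1$. Choose $j$ with $k_{j-1}=0$ and $k_j=1$. Then $\sigma_j$ is positive. The leaf piece before it runs forward, and the one after it runs backward.

Nonseparated leaves in the cover have disjoint ranges of $r$, by the argument of Lemma 2. They therefore project to a cusp. If $j<m$, the arc $\sigma_j$ ends on the upper leaf of a left cusp. If $j=m$, it ends on $\Lambda_1$.

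*Step 3: the initial end.* If $j>1$, the arc starts on the upper leaf $\ell$ of a right cusp, whose lower leaf $a$ ends the preceding block. In the cover, $a$ meets $\gamma_0$. The leaf $\ell$ equals $\Lambda_1$ or separates $a$ from it. So if $a$ met the transversal $\nu$, then $\ell$ would meet $\nu$ too, which is impossible. Hence $a$ meets $\gamma_0\setminus\nu$, and the cusp is marked.

If $j=1$, project the arc to $S'$. Its first leaf meets $L_0$. Its last leaf does not, because that leaf is $\Lambda_1$ or has $\inf r>0$. Start the arc at the first leaf that misses $L_0$. Lemma 3 gives a marked right cusp there.

*Step 4: the final end.* If $j=m$ and $L_1$ is compact, stop the projected arc at its last leaf that misses $L_1$. Such a leaf exists because the initial leaf has $\inf r>0$. Lemma 3 gives (a). ∎

### A.5 Moving away from the core

**Lemma 5. Clearing the core.** *The arc in Lemma 4 can be chosen so that it, and all backward half-leaves starting on it, miss $\mathcal C$. In case (b), it can be chosen to end at $x_1$.*

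*Proof.* If the arc is a point, case (a) holds, since its leaf has $r>r_2$. It then suffices to move the point backward along its leaf. Otherwise, parametrize the arc by $[0,1]$, and let $\ell(s)$ be its leaves.

*Step 1: finitely many marked cusps.* Suppose $s<s'$, and suppose $\ell(s)$ and $\ell(s')$ are upper leaves of right cusps with lower leaves $a$ and $a'$. Then $a$ lies to the right of $\ell(s)$. The leaf $a'$ is a limit of leaves passing near $\ell(s')$, so it lies in the closed left half-plane of $\ell(s)$. A level arc meeting both $a$ and $a'$ would thus meet $\ell(s)$, contrary to Lemma 2.

By compactness, finitely many level arcs together meet all leaves through $\mathcal C'$. So only finitely many $\ell(s)$ are upper leaves of marked right cusps. The same argument applies to left cusps.

Let $s_0$ be the last parameter of a marked right cusp. Let $s_1$ be the first parameter in $[s_0,1]$ of a marked left cusp, or $1$ if there is none. Then
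$$\text{$(s_0,s_1]$ carries no marked right cusp, and $[s_0,s_1)$ carries no marked left cusp.}\tag{A.5}$$

*Step 2: lowering the arc.* No leaf $\ell(s)$ with $s\in[s_0,s_1]$ meets any $\partial D_z$. Indeed, $\ell(s_0)$ does not, and otherwise Lemma 3 would give a marked left cusp in $[s_0,s_1)$. These leaves therefore meet $\mathcal C$ only in $\mathcal C'$.

Call $c\in r(\ell(s))$ *clear at $s$* if $\ell(s)\cap\{r\le c\}$ misses $\mathcal C$. For each $s\in[s_0,s_1]$, the clear levels form a nonempty interval.

A level that is clear at $s$ is also clear at nearby parameters in $[s_0,s_1]$. Otherwise there are $t_j\to s$ and points of $\ell(t_j)\cap\mathcal C'\cap\{r\le c\}$ converging to a point outside $\ell(s)$. By Lemma 2, $\ell(s)$ is then the upper leaf of a marked cusp. After passing to a subsequence, it is a right cusp if $t_j<s$ and a left cusp if $t_j>s$. Both contradict (A.5).

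A partition of unity now gives a smooth clear level $c(s)$ on $[s_0,s_1]$. The points of $\ell(s)$ at level $c(s)$ form the required positive arc. If its final leaf is $\Lambda_1$, then $r_1$ is clear there because $r\ge r_2$ on $\mathcal C'$, and we take $c(s_1)=r_1$. ∎

**Lemma 6. Rays from cusps.** *Let $\ell$ be the upper leaf of a cusp, let the backward half-leaf from $y\in\ell$ miss $\mathcal C$, and let $\delta>0$. There is a ray from $y$ with the following properties.*

1. *It is properly embedded in $S$ and lies in $S'\setminus\mathcal C$. Apart from $y$, it lies in the open half-plane of $\ell$ on the side of the cusp.*
2. *It consists of a level arc, a backward leaf arc, a level arc in the opposite sense, and a forward half-leaf. Along it, $\int|\omega_h|<\delta$.*
3. *If the cusp is marked, the leaf containing the last piece meets $\mathcal C$.*

*Proof.* Let $\ell_j$ be the approximating leaves. Let $Z$ be the compact set of subsequential limits of points in $\ell_j\cap\mathcal C'\cap\{r\le r(y)\}$. Let $a$ be the lower leaf.

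Suppose $Z$ contains a point of level at least $\sup r(a)$. Choose $z\in Z$ of maximal level, pass to a subsequence approaching $z$, and replace $a$ by the leaf through $z$. Since $z\notin\ell$, Lemma 2 gives a marked cusp on the same side, still with upper leaf $\ell$.

In either case, we can now choose $x\in a$ above all levels of $Z$, and so far along $a$ that its forward half-leaf misses $\mathcal C$. For large $j$, the arc of $\ell_j$ between levels $r(x)$ and $r(y)$ misses $\mathcal C'$. It ends outside $\mathcal C$, and each $\partial D_z$ lies in $\mathcal C'$, so it misses $\mathcal C$.

Go from $y$ to $\ell_j$ along a level arc, backward along $\ell_j$ to level $r(x)$, along a level arc to $x$, and forward along $a$. The level arcs shrink to points as $j\to\infty$. They have opposite senses because $\ell_j$ approaches both leaves from the same side. The ray is embedded because $r$ is monotone on leaves and $r(a)$ lies below $r(\ell)$. It meets $\ell$ only at $y$. ∎

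For a marked right cusp, let $P$ be this ray traversed toward $y$. For a left cusp, let $Q$ be the ray traversed away from $y$. The values of $\chi$ on their four pieces are
$$P:\ -\pi,\ -\tfrac\pi2-\psi_h,\ 0,\ \tfrac\pi2-\psi_h;\qquad\quad Q:\ \tfrac\pi2-\psi_h,\ \pi,\ \tfrac{3\pi}2-\psi_h,\ 2\pi.\tag{A.6}$$
By (A.3), $E_h=0$ far out on $P$.

Continue $P$ by any properly embedded ray in $S'\setminus\mathcal C$ that leaves $y$ into the open left half-plane of $\ell$ and stays there. **The result is a test line.** To see this, consider the arc of $a$ from $\mathcal C$ to $x$. It lies to the right of $\ell$ and below level $r(x)$, so it meets the line only at $x$. There the line arrives backward along $a$ and turns left, while the arc continues straight on. The arc, and hence the connected set $\mathcal C$, lies to the right of the line.

### A.6 Completion

Let $\sigma$ be the arc from Lemma 5. After a small perturbation it has finitely many self-intersections. Erasing loops makes it embedded, while keeping it positive and outside $\mathcal C$.

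*Case 1: $\sigma$ ends at $x_1$, and $L_1$ is noncompact.* The proper line $L_1$ misses $\mathcal C$. Follow $P$, then $\sigma$ until it first meets $L_1$, and then $L_1$ in its positive direction. Everything after $P$ is positive, so this is a test line. By (A.4) and (A.6), between far points of its two tails,
$$\Theta\ge\pi+E_h(r_1)-\delta.$$
By (A.3), this contradicts (A.2) for small $\delta$.

*Case 2: $\sigma$ is not a point and ends on the upper leaf $\ell'$ of a left cusp.* Its interior lies to the left of its initial leaf $\ell$ and to the right of $\ell'$. The left half-plane of $\ell'$ is therefore contained in that of $\ell$. So $P$, $\sigma$, and $Q$ form a test line. Between far points of its tails,
$$\Theta\ge3\pi+\int_\sigma\omega_h-2\delta.$$
The integral is positive and independent of $\delta$, which again contradicts (A.2).

*Case 3: neither case occurs for any $h\in H$.* Then each $V_h$ has a leaf $\ell_h$ that is the upper leaf of both a marked right cusp and a left cusp. Let $a_h$ be the lower leaf of the right cusp. For each $h$, make three choices:

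- a point $y_h\in\ell_h$ of rational level whose backward half-leaf misses $\mathcal C$;
- the component $I_h$ of $\{r=r(y_h)\}\setminus\mathcal C$ containing $y_h$;
- a set $U_h$, from a fixed countable base of $S$, that meets $a_h$ and lies to the right of $\ell_h$.

There are only countably many possible pairs $(I_h,U_h)$. Hence some $h_1>h_2$ share a pair $(I,U)$. Let $c>r_2$ be the level of $I$.

By (A.3), $\psi_{h_1}<\psi_{h_2}$ along $\ell_{h_2}$. Thus $V_{h_1}$ points strictly into the open right half-plane $\Omega$ of $\ell_{h_2}$, and $\Omega$ is forward invariant under $V_{h_1}$. The leaves approximating $(a_{h_1},\ell_{h_1})$ pass through $U\subset\Omega$ before they approach $\ell_{h_1}$. Therefore $\ell_{h_1}\subset\overline\Omega$, and transversality gives $\ell_{h_1}\subset\Omega$.

The level arc $I$ is positive for both foliations, so it meets $y_{h_1}$ before $y_{h_2}$. Since the two leaves are disjoint, the left half-plane of $\ell_{h_2}$ is contained in that of $\ell_{h_1}$. We obtain a test line from $P$ for $h_1$, the part of $I$ from $y_{h_1}$ to $y_{h_2}$, and $Q$ for $h_2$. It has no corner at either junction.

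By (A.4) and (A.6), measured from or to far points,
$$\Theta(P)\ge\tfrac{3\pi}2-\psi_{h_1}(c)-\delta,\qquad\Theta(Q)\ge\tfrac{3\pi}2+\psi_{h_2}(c)-\delta.$$
The part of $I$ contributes $\int\omega>0$. Hence
$$\Theta\ge3\pi+\arcsin(h_1/c)-\arcsin(h_2/c)-2\delta.$$
For small $\delta$ this contradicts (A.2), and Theorem 1 follows. ∎

## B PROOF OF THEOREM 2

First suppose that $S$ is complete with $K\ge0$. Lift $Y$ to the universal cover. The cover is not a sphere, because $\operatorname{div}Y>0$, so it is admissible. By Theorem 1 the lift has exactly one zero. The covering therefore has one sheet, and $S$ itself is admissible.

Now let $S$ be admissible and put $X=-Y$. The zero $p$ is locally asymptotically stable, so its basin $\mathcal B$ is open. Choose $\varepsilon>0$ such that $\mathcal B$ contains the closed ball of radius $3\varepsilon$ about $p$. By Theorem 1,
$$c=\inf\{\|X(x)\|:d(x,p)\ge\varepsilon\}>0.$$
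Let $\Phi_s$ be the local flow of $W=JX/\|X\|^2$, and put $\delta=c\varepsilon$.

**Lemma 7. Uniform thickness of the basin.** *If $x\in\mathcal B$ and $d(x,p)>2\varepsilon$, then $\Phi_s(x)\in\mathcal B$ for $|s|\le\delta$.*

*Proof.* Let $x(t)$, $0\le t\le t_1$, be the trajectory of $X$ from $x$ until it first reaches distance $2\varepsilon$ from $p$. We have $\|W\|\le1/c$ outside the $\varepsilon$-ball, and $S$ is complete. So $G(t,s)=\Phi_s(x(t))$ is defined on $[0,t_1]\times[-\delta,\delta]$.

Its partial derivatives are the images of $X$ and $W$ under $d\Phi_s$. Hence $G^*dA=\mathcal J\,dt\wedge ds$ with $\mathcal J>0$. Since $dA(X,W)=1$, the flux form satisfies
$$G^*(\iota_XdA)=ds+f(t,s)\,dt,\qquad f(t,0)=0.$$
Taking exterior derivatives gives $\partial_sf=-\mathcal J\operatorname{div}X>0$.

On the rectangle, $X$ pulls back to $(\partial_t-f\partial_s)/\mathcal J$. Along its trajectories, $|s|$ does not increase, and $t$ increases at a rate bounded below. The trajectory from $G(0,s)$ thus reaches a point $G(t_1,s')$ with $|s'|\le\delta$. This point is within $3\varepsilon$ of $p$. ∎

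Suppose $y\in\partial\mathcal B$. Then $y\notin\mathcal B$ and $d(y,p)>3\varepsilon$. As $X$ and $W$ are transverse, every point $x$ close to $y$ is carried onto the local trajectory of $y$ by some $\Phi_s$ with $|s|<\delta$. Choosing $x\in\mathcal B$ and applying Lemma 7 gives $y\in\mathcal B$, a contradiction. Hence $\mathcal B=S$. ∎

## C PROOF OF THEOREM 3

### C.1 The initial field

Choose a smooth nondecreasing function $\kappa(t)$ that equals $0$ for $t\le1$, equals $1$ for $t\ge3$, and satisfies $t\kappa'(t)<1$. This is possible because $\log3>1$. In $\mathbb C$, consider the conics
$$|z|=t+\kappa(t)\operatorname{Re}z,\qquad t>0.$$
On each ray, their polar radius $t/(1-\kappa(t)\cos\phi)$ increases from $0$ to $\infty$ with positive derivative. They are therefore the level curves of a smooth submersion $t(z)$ on $\mathbb C\setminus\{0\}$.

Put $Y_0=t\,\nabla t/\|\nabla t\|$, which equals $z$ near the origin. In the frame normal and tangent to the conics, $\nabla Y_0$ is triangular. Its diagonal entries are $\|\nabla t\|$ and $t$ times the curvature of the conic. Thus $Y_0$ is positive stable.

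For $t>3$, use parabolic coordinates $z=(x+iy)^2/2$ with $y>0$, so that $t=y^2$. For a metric and a field of the form
$$g=e^{2a}dy^2+e^{2b}dx^2,\qquad Y=e^{\rho-a}\partial_y,$$
direct computation gives
$$\operatorname{div}Y=e^{\rho-a}(\rho+b)_y,\qquad\det\nabla Y=e^{2\rho-2a}\big(\rho_yb_y+e^{2a-2b}\rho_xa_x\big),\tag{C.1}$$
$$K=-e^{-2a}(b_{yy}+b_y^2-a_yb_y)-e^{-2b}(a_{xx}+a_x^2-a_xb_x).\tag{C.2}$$
The initial data are $\rho=2\log y$ and $a=b=\mu$, where $\mu=\frac12\log(x^2+y^2)$.

### C.2 The modification

Work in the strip $2<y<3$, where $0<\mu_y\le1/y$ and $|\mu_x|\le1/4$. Put
$$B(y)=\frac1{(y-2)(3-y)}.$$
Then $B\ge4$, $|B'|\le B^2$, and $|B''|\le3B^3$. Delete the closed region $F=\{x\le-B(y)\}$ of the strip. It is bounded by a properly embedded line, so $S=\mathbb C\setminus F$ is diffeomorphic to the plane. On the rest of the strip, let $\zeta=-\log(x+B(y))$.

Choose three smooth functions of $\zeta$:

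- $w$ is nondecreasing, vanishes for $\zeta\le0$, equals $1$ on $[\frac12,1]$, and satisfies $w(\zeta+1)=w(\zeta)+1$ for $\zeta\ge0$;
- $U$ satisfies $U(\zeta+1)=U(\zeta)+1$, $U'\le-1$ on $[0,\frac12]$, and $U\ge0$ on $[-1,\infty)$;
- $\xi$ takes values in $[0,1]$, vanishes for $\zeta\le-1$, and equals $1$ for $\zeta\ge0$.

For a constant $\Lambda\ge1$, define
$$\rho=2\log y-w(\zeta),\qquad b=\mu+w(\zeta),\qquad a=\mu+\xi(\zeta)\big(U(\zeta)+\log(\Lambda B^2)\big).$$
These agree with the initial data where $\zeta\le-1$, and hence near every point of the lines $y=2$ and $y=3$. They define a smooth metric and a smooth field on $S$. The only zero of the field is the origin.

### C.3 Verification

*Positive stability.* The sum $\rho+b$ is unchanged, so the divergence is positive. Let $m=w'(\zeta)e^\zeta\ge0$. Then
$$\rho_x=m,\qquad\rho_y=2/y+B'm,\qquad b_y=\mu_y-B'm.$$
Where $m=0$, the bracket in (C.1) equals $2\mu_y/y>0$. Where $m>0$, we have $\zeta\ge0$ and $U'\le-1$. With positive constants $c,C$ independent of $\Lambda$,
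$$a_x=\mu_x-U'e^\zeta\ge\tfrac34e^\zeta,\qquad e^{2a-2b}\ge c\Lambda^2B^4,\qquad m\le Ce^\zeta.$$
The bracket is then at least
$$2\mu_y/y-B^2m-B^4m^2+\tfrac34c\Lambda^2B^4me^\zeta.$$
This is positive once $\Lambda$ is large. Fix such a $\Lambda$.

*Completeness.* The metric dominates the Euclidean one. A divergent curve of finite length would therefore converge to a point of $\partial F$. Near that point, $e^a$ and $e^b$ are at least a constant times $e^\zeta$, so $\|d\zeta\|_g$ is bounded. But $\zeta\to\infty$ along the curve, a contradiction.

*Curvature.* For $\zeta\ge0$, we have $e^a\ge cB^2e^\zeta$ and $e^b\ge ce^\zeta$. For $j=1,2$, the $j$th derivatives of $a$ and $b$ are $O((B^2e^\zeta)^j)$ in $y$ and $O(e^{j\zeta})$ in $x$. Hence (C.2) is bounded there.

For $-1\le\zeta\le0$, we have $b=\mu$ and $e^a\ge e^b\ge B/4$. In this range,
$$b_y=O(B^{-2}),\qquad a_y=O(B^2\log B),\qquad a_x,a_{xx}=O(\log B),\qquad b_x,b_{yy}=O(1).$$
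Again (C.2) is bounded. Elsewhere $K=0$.

Multiplying the metric by a large constant now gives $|K|\le\varepsilon$. It preserves completeness and does not change $\nabla Y$.

*Nonconvergence.* The trajectory of $-Y$ from $(x,y)=(-5,3)$ keeps $x=-5$ while $y$ decreases. It cannot cross $F$, which contains $(-5,5/2)$. It therefore does not converge to the origin. ∎

## D PROOF OF THEOREM 4

Assume inductively that the nodes before $i$ converge almost surely to their targets. Drop the index $i$ from $g,m,\tau,v$. Write $x_k=u_k^i$, $w_k=(u_k^1,\dots,u_k^i)$, and $p=u_*^i$. Let $\bar Y$ be the field in Assumption 2.

By Theorem 2, $p$ is globally asymptotically stable for $-\bar Y$. The converse Lyapunov theorem (Wilson, 1969) gives a smooth proper function $V\ge0$ that vanishes only at $p$ and satisfies $\langle\operatorname{grad}V,\bar Y\rangle>0$ away from $p$.

### D.1 Descent estimate

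We use the momentum coefficients of Anonymous (2026, Appendix C):
$$c_k=\sum_{j\ge k}\eta_j\prod_{t=k}^j\beta_t,\qquad\alpha_k=(1-\beta_k)(\eta_k+c_{k+1}).$$
They satisfy $c_k=\beta_k(\eta_k+c_{k+1})=O(\eta_k)$ and $(1-\beta)\eta_k\le\alpha_k\le\eta_k/(1-\beta)$. Set
$$d_k=(v_k+\epsilon)^{-1/2},\qquad\widetilde V_k=V(x_k)-c_kd_{k-1}\langle\operatorname{grad}V(x_k),\tau_{k-1}\rangle.$$

For an integer $l$, let $\mathcal K_l$ be the closed ball of radius $l$ about $w_1$. Call step $k$ *$l$-regular* if node $i$ does not restart at that step, and $w_j\in\mathcal K_l$ for every $j\le k$ since its last initialization or restart. At such a step, the moments are bounded in terms of $l$. The step has length $O(\eta_k)$, and $d_k-d_{k-1}=O(1-\theta_k)$.

Expand $V$ and its gradient along the update geodesic. Since transport is an isometry,
$$\widetilde V_{k+1}=V(x_k)-(\eta_k+c_{k+1})d_k\langle\operatorname{grad}V(x_k),m_k\rangle+O(\eta_k^2).$$
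Replacing $d_k$ by $d_{k-1}$ and substituting for $m_k$ gives
$$\widetilde V_{k+1}=\widetilde V_k-\alpha_kd_{k-1}\langle\operatorname{grad}V(x_k),g_k\rangle+O\big(\eta_k^2+\eta_k(1-\theta_k)\big).$$

For each $l$, the series
$$\sum_k\mathbf 1_{\{w_k\in\mathcal K_l\}}\,\alpha_kd_{k-1}\langle\operatorname{grad}V(x_k),g_k-Y^i(w_k)\rangle$$
is a martingale with increments $O(\eta_k)$, so it converges almost surely. Fix a sample path on which all these series and all earlier nodes converge. Whenever steps $k_0,\dots,k_1$ are $l$-regular,
$$V(x_{k_1+1})\le V(x_{k_0})-\sum_{k=k_0}^{k_1}\alpha_kd_{k-1}\langle\operatorname{grad}V(x_k),Y^i(w_k)\rangle+o(1).\tag{D.1}$$
For fixed $l$, the error tends to zero as $k_0\to\infty$, uniformly in $k_1$.

Since the earlier nodes converge, $Y^i(w_k)-\bar Y(x_k)\to0$ along $l$-regular steps. Hence, for each $\delta>0$, the summand in (D.1) is at least a positive constant times $\eta_k$ at all sufficiently late $l$-regular steps with $V(x_k)\ge\delta$.

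### D.2 Restarts and convergence

Suppose node $i$ restarts infinitely often, and put $b=V(x_1)$. Choose $l$ so that $w_k\in\mathcal K_l$ whenever $V(x_k)\le b+2$. After a sufficiently late restart, $R_i$ is large and the steps are small. All subsequent steps are then $l$-regular for as long as $V(x_k)\le b+2$.

Another restart thus requires a first time $k_1+1$ with $V(x_{k_1+1})>b+2$. Let $k_0-1$ be the last earlier time with $V\le b+1$. Then $V(x_{k_0})\le b+1+o(1)$, and the summands on $[k_0,k_1]$ are positive. Inequality (D.1) gives $V(x_{k_1+1})\le b+1+o(1)$, a contradiction.

There are therefore finitely many restarts. The node stays in a bounded ball, and all late steps are $l$-regular for one $l$. Fix $\delta>0$. Since $\sum_k\eta_k=\infty$, (D.1) forces $V(x_k)<\delta$ infinitely often. Applying (D.1) to each late excursion above $\delta$ gives $\limsup_kV(x_k)\le\delta$.

Hence $V(x_k)\to0$ and $x_k\to p$, which completes the induction. ∎
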